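# Exact Tree Simplification by Arc Subdivision

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Exclusive Multiple Choice Tree Knapsack Problem (EMCTKP), a node of a rooted tree may be packed only together with its parent, and a whole subtree may be replaced by a substitute called an impostor. Correa, Marsic and Sun showed that, for integer costs, the problem can be solved in O(n · R) arithmetic operations, where n counts nodes and impostors and R is the capacity. We give a short, self-contained proof of this theorem for nonnegative integer costs. Each hierarchy constraint is enforced by subdividing one arc of a network, so the proof never considers a subtree, a forest or a depth-first order. Under the original assumptions that node costs are positive and parents are listed before their children, the algorithm needs no traversal of the tree either. The same network handles scene completeness and the reuse of earlier computations.

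## 1. Introduction

The tree knapsack problem (TKP) asks for a most valuable set of nodes of a rooted tree that fits within a capacity R and contains the parent of each of its non-root members. Motivated by the simplification of graphics scenes, Correa, Marsic and Sun [2] allowed each node to have *impostors*, any one of which may stand in for the subtree rooted at that node. They called the resulting problem EMCTKP. Their main theorem is that, with integer costs, an instance with n nodes and impostors can be solved exactly in O(n · R) time.

Both problems contain the 0–1 knapsack problem and are therefore NP-hard. Johnson and Niemi [4] introduced left–right dynamic programming (DP) for TKP. Cho and Shaw [1] gave a depth-first version with running time O(n · R), which the algorithm of [2] extends. Kumabe, Maehara and Sin'ya [6] recast the method as a recursion that passes a table through each subtree.

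The shortest earlier argument we know is folklore in programming contests. It labels the nodes in preorder and, at each node, either takes the node and advances by one label or jumps past its subtree. It extends readily to impostors.

In this paper, we prove the theorem of [2] without reasoning about subtrees. Items are represented by arcs. The constraint at a node says that if its parent is taken, then exactly one of the node's alternatives is taken, and otherwise none is. We enforce this by splicing the alternatives, as parallel arcs, onto the end of the parent's arc. Once every constraint has been treated, the solutions are exactly the source–sink paths. Our contribution is this construction and its verification. The time bound is not new, and the resulting recurrence agrees with the folklore one after relabeling.

Several of the ideas involved are known in other settings. Valiant [9] translated formulas into networks by recursive series and parallel composition, and Maiti et al. [7] represent strategies in game trees as paths. Nishino et al. [8] solve tree trimming problems by DP on decision diagrams. Our equality constraints have the sequence form of von Stengel [10], and Farina et al. [3] build the corresponding polytope one constraint at a time. The recurrence for paths under a budget goes back to Joksch [5]. None of these results is assumed below.

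Section 2 states the problem and Section 3 proves the theorem. Section 4 treats changing parameters, Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2. Definition of EMCTKP

Let the tree have nodes v₁, …, vₘ, listed with parents before children. The depth-first labeling assumed in [2] is one such list, and breadth-first search produces another in linear time. Write v_{p(i)} for the parent of vᵢ, so that p(i) < i. We give the root v₁ a dummy parent v₀, which has zero cost and benefit and is always selected.

Each node vᵢ has its own set Impostors(vᵢ), of any size. The nodes v₁, …, vₘ and their impostors are called *items*, and n is their number. An item a has a nonnegative integer cost rₐ and an arbitrary benefit bₐ. The capacity R is a positive integer. With x_{v₀} = 1, EMCTKP is the following program in 0–1 variables:

$$\max \sum_a b_a x_a \tag{1}$$

subject to

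$$\sum_a r_a x_a \le R, \tag{2}$$

$$x_{v_i}+\sum_{a\in \mathrm{Impostors}(v_i)} x_a \le x_{v_{p(i)}}, \qquad i=1,\dots,m. \tag{3}$$

Since its right-hand side is at most 1, constraint (3) expresses both the exclusivity and the predecessor constraints of [2].

We turn (3) into an equality by adding a slack variable. That is, each node receives a *blank* of zero cost and benefit, which stands for leaving it out. Let Cᵢ consist of vᵢ, its impostors and its blank.

**DEFINITION 1.** A *k-selection* is a set S ⊆ {v₀} ∪ C₁ ∪ … ∪ Cₖ that contains v₀ and, for each i = 1, …, k, contains exactly one element of Cᵢ if v_{p(i)} ∈ S and none otherwise.

Deleting v₀ and the blanks is a bijection from the m-selections to the 0–1 solutions of (3), and it preserves cost and benefit. We therefore seek an m-selection of maximum benefit among those of cost at most R.

## 3. The Network and Its Dynamic Program

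We build directed networks G₀, …, Gₘ whose arcs are the elements to be selected. The vertex at which an arc a ends is called head(a).

The network G₀ is the single arc v₀, from a source s to a sink 0. To obtain Gₖ from Gₖ₋₁, let h be the current head of the arc v_{p(k)}, and do the following:

1. Redirect the arc v_{p(k)} so that it ends at a new vertex k.
2. Add each element of Cₖ as an arc from k to h.

```
                                              +--- node v_k ----+
      v_p(k)                       v_p(k)     |                 |
  o ----------> h    becomes    o --------> k +--- impostors ---+--> h
                                              |                 |
                                              +--- blank -------+
```

**PROPOSITION 1.** *The network Gₖ is acyclic, and its paths from s to 0, regarded as sets of arcs, are exactly the k-selections.*

*Proof.* We use induction on k, the case k = 0 being clear. Step k subdivides an arc and replaces its second half by parallel arcs, which creates no cycle. A path avoiding v_{p(k)} is unchanged. A path using v_{p(k)} gains exactly one element of Cₖ, chosen freely. All paths from s to 0 in Gₖ arise in this way, and by Definition 1 the k-selections arise from the (k − 1)-selections by the same rule. □

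From now on we work in Gₘ. For 0 ≤ i ≤ m and 0 ≤ r ≤ R, let P(i, r) be the largest benefit of a path from i to 0 of cost at most r. Then P(0, r) = 0. For i ≥ 1 the arcs leaving i are the elements of Cᵢ, so splitting off the first arc of a path gives

$$P(i,r)=\max\{\,b_a+P(\mathrm{head}(a),\,r-r_a)\;:\;a\in C_i,\ r_a\le r\,\}. \tag{4}$$

The blank is always a candidate in this maximum.

### 3.1. PSEUDO-CODE

The code below is written for positive node costs, as in the formulation of [2]. If some node has cost zero, the loop marked (∗) should instead visit the vertices in reverse topological order.

```
ALGORITHM Solve_EMCTKP
Input:  p(i) and C_i for i = 1, ..., m; all costs and benefits; R
Output: an optimal set of items

begin
  %% Network
  head(v_0) := 0;
  for k := 1 to m do
      for each a in C_k do head(a) := head(v_p(k));
      head(v_p(k)) := k;

  %% Table
  for r := 0 to R do
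      P(0, r) := 0;
      for i := 1 to m do compute P(i, r) by (4);              (*)

  %% Solution
  i := 1;  r := R;
  while i ≠ 0 do
      a := an element of C_i attaining the maximum in (4);
      output a unless it is a blank;
      i := head(a);  r := r - r_a;
end
```

### 3.2. ANALYSIS

As in [2], an addition or comparison counts as one step.

**THEOREM 1.** *For an instance of EMCTKP with n nodes and impostors and nonnegative integer costs, the optimal values for all capacities 0, …, R can be computed in O(n · R) time and space. An optimal solution for any one of these capacities can then be found in O(n) time.*

*Proof.* Every path from s to 0 begins with the arc v₀, which has zero cost and benefit and ends at vertex 1. By Proposition 1, the optimal value for capacity r is therefore P(1, r).

Each entry on the right of (4) is known when it is needed. For a reverse topological order, which exists by Proposition 1 and takes linear time to find, this is immediate. For positive node costs and the order 1, …, m, the arc vᵢ refers to a smaller capacity. Every other arc of Cᵢ refers to a smaller vertex, since it was created with such a head and never redirected.

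For each r, the algorithm examines Σ|Cᵢ| = n + m ≤ 2n arcs and stores m + 1 entries. This gives the time and space bounds. Finally, by (4), following maximizing arcs from (1, r) traces an optimal path. It visits no vertex twice, so each Cᵢ is scanned at most once. □

### 3.3. SCENE COMPLETENESS

Some applications require every leaf to be represented, either by itself or by an impostor [2].

**DEFINITION 2.** A root-to-leaf path of the tree is *represented* if all its nodes are selected, or if an impostor of one of its nodes is selected. The *scene completeness condition* (SCC) requires every such path to be represented.

**PROPOSITION 2.** *An m-selection satisfies SCC if and only if it contains no blank.*

*Proof.* If all nodes of a root-to-leaf path are selected, then the path is represented and none of their blanks is selected. Otherwise, let vᵢ be its first unselected node. Exactly one element of Cᵢ is selected, and it is an impostor or the blank. At earlier nodes of the path only the nodes themselves are selected, and at later ones nothing is. Thus a path is represented exactly when no blank is selected along it. Every node lies on some root-to-leaf path, so the claim follows. □

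To impose SCC, we delete the blank arcs and read an empty maximum in (4) as −∞. The bounds of Theorem 1 are unchanged, and P(1, R) = −∞ signals that no complete scene fits. This solves directly the problem that [2] treats by a reduction to TKP.

## 4. Dynamic Simplification

Correa, Marsic and Sun also reuse part of their table when costs or benefits change. Our table permits the same reuse. This section is not needed for Theorem 1.

Let L be the list consisting of 0 followed by the node indices in postorder, with siblings visited in increasing order.

**PROPOSITION 3.** *Every arc leaving a vertex i ≥ 1 ends at a vertex that precedes i in L.*

*Proof.* We build L along with the network. The claim holds for G₁ and the list (0, 1). For k ≥ 2, node vₖ is added as a leaf and as the last child of its parent, so k is inserted immediately before p(k). The old head h of v_{p(k)} preceded p(k), and hence precedes k. Thus the redirected arc from p(k) to k and the new arcs from k to h all point backward. □

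The network does not depend on costs or benefits. Suppose that some of these change while R stays fixed, and let j be the first index in L for which an element of Cⱼ changes. By Proposition 3, the rows P(i, ·) with i before j remain valid, and only the others need to be recomputed, in the order L. The retained rows include every subtree lying to the left of all modified nodes, which is the part reused in [2].

## 5. Comparison with Earlier Proofs

The proof of Theorem 1 consists of one local induction, Proposition 1, and the evaluation of the path recurrence (4). The earlier arguments need the following steps, which it avoids.

(i) The algorithm of [2] first transforms the tree so that each node has at most one impostor. It then combines forward and backward recurrences over depth-first prefixes, treats the root's impostor separately, and recovers the solution by a labeling procedure.

(ii) The recursion of [6] strengthens the problem so that each subtree is optimized together with an arbitrary input table. These computations must then be composed across the children of each node.

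(iii) The folklore argument relabels the tree in preorder and computes where each subtree ends. It uses the facts that subtrees occupy intervals of labels and that rejecting a node excludes all its descendants. It then extends the problem to the forests formed by suffixes of the order, and checks that accepting and rejecting the first node both leave such a forest. This argument is already short, and our saving over it is the removal of these steps.

(iv) The recursive series–parallel translation assigns a two-terminal network to every subtree and requires the solutions to be decomposed into independent solutions on the child subtrees.

In Proposition 1 no such decomposition is needed, because one step of the construction restates one constraint of the integer program.

## 6. Conclusions

We have proved the O(n · R) bound for EMCTKP with nonnegative integer costs by subdividing one arc per node. Multiple impostors and the root require no special treatment, and scene completeness amounts to deleting the blank arcs. We have not revisited the Lazy Iterative Arrangement heuristic or the experiments of [2].

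## References

1. Cho, G. and Shaw, D. X.: A depth-first dynamic programming algorithm for the tree knapsack problem, *INFORMS J. Computing* **9**(4) (1997), 431–438.
2. Correa, C., Marsic, I. and Sun, X.: Exact and heuristic algorithms for dynamic tree simplification, *J. Math. Modelling Algorithms* **4** (2005), doi:10.1007/s10852-005-0855-4.
3. Farina, G., Ling, C. K., Fang, F. and Sandholm, T.: Efficient regret minimization algorithm for extensive-form correlated equilibrium, in *Advances in Neural Information Processing Systems 32*, 2019.
4. Johnson, D. S. and Niemi, K. A.: On knapsacks, partitions, and a new dynamic programming technique for trees, *Math. Oper. Res.* **8**(1) (1983), 1–14.
5. Joksch, H. C.: The shortest route problem with constraints, *J. Math. Anal. Appl.* **14** (1966), 191–197.
6. Kumabe, S., Maehara, T. and Sin'ya, R.: Linear pseudo-polynomial factor algorithm for automaton constrained tree knapsack problem, arXiv:1807.04942, 2018.
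7. Maiti, A., Fan, Z., Jamieson, K., Ratliff, L. J. and Farina, G.: Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries, arXiv:2504.00461, 2025.
8. Nishino, M., Yasuda, N., Hirao, T., Minato, S. and Nagata, M.: A dynamic programming algorithm for tree trimming-based text summarization, in *Proceedings of NAACL-HLT*, 2015, pp. 462–471.
9. Valiant, L. G.: Completeness classes in algebra, in *Proceedings of the 11th ACM Symposium on Theory of Computing*, 1979, pp. 249–261.
10. von Stengel, B.: Efficient computation of behavior strategies, *Games Econom. Behav.* **14**(2) (1996), 220–246.
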